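\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Active Anomaly Detection in Heterogeneous Processes:\\ A Short Proof by a Potential Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential search for one anomalous process among $M$ heterogeneous processes is studied, where $K<M$ processes are probed at a time. Huang, Cohen, and Zhao gave the asymptotic Bayes risk of their deterministic DGFi policy, the asymptotic minimum Bayes risk, and a necessary and sufficient condition for the two to agree as the sampling cost vanishes. This paper gives a short, self-contained proof of all three results. Observations are assumed independent, with known distributions whose Kullback--Leibler divergences are positive and finite. No further moment condition is used. The analysis of sample paths is replaced by a one-step computation for a weighted sum of powers of likelihood ratios. The same proof covers any known number of anomalous processes.
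\end{abstract}

\begin{IEEEkeywords}
Active hypothesis testing, anomaly detection, sequential design of experiments, potential function, drift analysis.
\end{IEEEkeywords}

\section{Introduction}

A target is hidden in one of $M$ cells, and a searcher may probe $K$ cells per unit of time. A probe of cell $i$ returns a sample from $g_i$ if the target is there and from $f_i$ if it is not. The searcher pays $c$ per unit of time and $1$ for naming the wrong cell. The question is how to probe, and when to stop, if $c$ is small.

The cells may stand for radio channels, network components, or data streams. Such sources seldom share one noise model, so the pair $(f_i,g_i)$ varies with $i$. Some cells are then cleared much faster than others, and a good search must divide its effort unevenly.

\subsection{Main Results}

Huang, Cohen, and Zhao~\cite{HCZ} proposed the DGFi policy, which sorts the cells by their log-likelihood ratios (LLRs) and probes $K$ consecutive cells of the list. Their main result consists of the asymptotic risk of DGFi, the asymptotic minimum risk, and an exact condition under which DGFi is asymptotically optimal~\cite[Theorems 1--3]{HCZ}. We reprove all three statements. Beyond the independence of the observations, we assume only that the Kullback--Leibler (KL) divergences between $f_i$ and $g_i$ are positive and finite in both directions.

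The idea is as follows. Let cell $m$ hold the target, let $S_j$ be the sum LLR of cell $j$, and fix a small $\theta>0$. Up to a constant factor, our potential is
\[
Z=\sum_{j\ne m}\frac{e^{\theta(S_j-S_m)}}{w_j},
\qquad w_j=1-\int g_j^{\theta}f_j^{1-\theta}.
\]
With these weights, a probe of an empty cell $j$ lowers $Z$ by exactly $e^{\theta(S_j-S_m)}$ on average. The distributions of the cell have canceled out. The best empty cells to probe are therefore those with the largest sum LLRs, which are the ones DGFi chooses. It follows that $Z$ contracts at the required rate while the target leads the list. While the target does not lead, $Z$ drops by at least a constant on average. These two facts bound the detection time, and Wald's identity gives the matching lower bounds.

The proof is no longer for a known number $L$ of targets, so we write it once for all $L$. It then also yields~\cite[Theorem 4 and Conjecture 1]{HCZ}, and it shows that the condition in that conjecture is necessary.

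\subsection{Related Work}

The problem belongs to the sequential design of experiments, founded by Chernoff~\cite{Chernoff}. Cohen and Zhao~\cite{CZ} analyzed the deterministic policy for homogeneous cells, and~\cite{HCZ} treated heterogeneous cells. The policy and the rate functions below are taken from~\cite{HCZ}, as are the elementary arguments that derive Theorem~\ref{th:3} and Corollary~\ref{cor} from the two risk formulas.

The closest later result is due to Tsopelakos and Fellouris~\cite{TF}. Under higher moment conditions on the LLRs, they proved the asymptotic optimality of slightly randomized ordering rules, in a frequentist model that allows several probes and an unknown number of anomalies. They also related the sufficient conditions of~\cite{HCZ} to the case in which no randomization is needed. The random rounding in Section~\ref{sec:general} appears in their work, and we claim no priority for it or for the sufficiency part of Theorem~\ref{th:4}.

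The closest method is that of Kartik, Nayyar, and Mitra~\cite{KNM}. For fixed-horizon testing with finite alphabets, they chose experiments greedily for a sum of small powers of posterior probabilities, and compared the greedy choice with the best randomized one. They also suggested a connection with deterministic anomaly search. Our proof uses small powers and the same kind of comparison. What we add are the weights that make DGFi greedy among heterogeneous cells, and the treatment of the times at which the ranking is wrong.

Two further ingredients are standard. Rescaling a potential to bound a hitting time is the variable drift method; see the survey~\cite{Lengler}. The lower bound adapts Wald's argument~\cite{Wald}, in the form used for bandits by Kaufmann, Capp\'e, and Garivier~\cite{KCG}. We prove what we need of both.

\section{Problem Formulation}
\label{sec:problem}

Fix integers $1\le K<M$ and $1\le L<M$. The main case is $L=1$, where we write $m$ for the set $\{m\}$. For each set $\cD$ of $L$ cells, hypothesis $H_\cD$ says that the targets are the cells of $\cD$, and it has prior probability $\pi_\cD>0$. Under $H_\cD$ the observations $y_i(n)$ are independent over cells $i$ and times $n\ge1$, with density $g_i$ for $i\in\cD$ and $f_i$ for $i\notin\cD$. We write $\PP_\cD$ and $\E_\cD$ for probability and expectation under $H_\cD$. Throughout the paper we assume
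\begin{equation}
\label{eq:KL}
0<D(g_i\|f_i)<\infty,\qquad 0<D(f_i\|g_i)<\infty\qquad(i=1,\dots,M),
\end{equation}
where $D(g\|f)=\int g\log(g/f)$.

A strategy $\Gamma$ selects, from the past data, a set $\phi(n)$ of $K$ distinct cells to observe at time $n$. It stops at a stopping time $\tau$ and declares a set $\delta$ of $L$ cells. It may use independent randomization. Its Bayes risk is
\[
R(\Gamma)=\sum_\cD\pi_\cD\big[\PP_\cD(\delta\ne\cD)+c\,\E_\cD\tau\big],\qquad 0<c<1.
\]
Put $b=-\log c$. The symbols $\sim$, $O$, and $o$ refer to $c\to0$ with the model fixed. A strategy, which may depend on $c$, is \emph{asymptotically optimal} if its risk is $\sim\inf_\Gamma R(\Gamma)$.

\section{The Deterministic DGFi Policy}

The sum LLR of cell $i$ is
\[
S_i(n)=\sum_{t=1}^n\one\{i\in\phi(t)\}\log\frac{g_i(y_i(t))}{f_i(y_i(t))},\qquad S_i(0)=0.
\]
Rank the cells so that $S_{(1)}(n)\ge\dots\ge S_{(M)}(n)$, breaking ties by any fixed rule. Let $\cD(n)$ be the set of cells of ranks $1,\dots,L$. The stopping and decision rules are
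\begin{equation}
\label{eq:stop}
\tau=\inf\{n:S_{(L)}(n)-S_{(L+1)}(n)\ge b\},\qquad\delta=\cD(\tau).
\end{equation}

\subsection{DGFi for a Single Target}

For $L=1$, set
\[
\bar F_m=\Big(\sum_{j\ne m}\frac1{D(f_j\|g_j)}\Big)^{-1},\qquad
\tilde K_m=\frac{\min_{j\ne m}D(f_j\|g_j)}{\bar F_m},
\]
and
\begin{equation}
\label{eq:Im}
I_m(u)=uD(g_m\|f_m)+\bar F_m\min\{K-u,\tilde K_m\},\qquad 0\le u\le1.
\end{equation}
Suppose that cell $m$ has rank $1$ at time $n$. At time $n+1$, DGFi probes ranks $1,\dots,K$ if $I_m(1)\ge I_m(0)$, and ranks $2,\dots,K+1$ otherwise.

\subsection{Several Targets and Fractional Allocations}
\label{sec:general}

For a nonempty set $J$ of cells, positive numbers $w=(w_j)$, and $\kappa\ge0$, define
\[
h_J(\kappa;w)=\min\Big\{\frac{\kappa}{\sum_{j\in J}1/w_j},\ \min_{j\in J}w_j\Big\}.
\]
In the analogy of~\cite{HCZ}, this is the best common pace of cars with speeds $w_j$ that share $\kappa$ drivers. Given $\cD$, put $d_i=D(g_i\|f_i)$ for $i\in\cD$ and $d_i=D(f_i\|g_i)$ for $i\notin\cD$. Define
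\begin{equation}
\label{eq:ID}
I_\cD(u)=h_\cD(u;d)+h_{\cD^c}(K-u;d),\qquad0\le u\le K.
\end{equation}
This function is continuous and positive. Its argument represents the mean number of targets probed per step, whose feasible range is
\[
U=\big[\max\{0,K-M+L\},\ \min\{K,L\}\big].
\]

Choose $u_\cD\in U$ for each $\cD$, independently of $c$, and write $\bu=(u_\cD)$. The policy $\Gamma_\bu$ uses~\eqref{eq:stop} and the following selection rule. At time $n$ it takes $u=u_{\cD(n)}$ and draws a fresh random integer $k\in\{\lfloor u\rfloor,\lceil u\rceil\}$ with mean $u$. It then selects
\begin{equation}
\label{eq:select}
\phi(n+1)=\{\text{the cells of ranks }L-k+1,\dots,L-k+K\text{ at time }n\}.
\end{equation}
DGFi is the deterministic policy obtained when each $u_\cD$ maximizes $I_\cD$ over the integers in $U$. For $L=1$ we have $U=[0,1]$, and \eqref{eq:ID} agrees with~\eqref{eq:Im} on $U$, so we recover the rule above.

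\section{Performance Analysis}

Define the rate of $\Gamma_\bu$ and the best such rate by
\[
I(\Gamma_\bu)=\Big(\sum_\cD\frac{\pi_\cD}{I_\cD(u_\cD)}\Big)^{-1},\qquad
I^*=\Big(\sum_\cD\frac{\pi_\cD}{I_\cD^*}\Big)^{-1},\qquad
I_\cD^*=\max_{u\in U}I_\cD(u).
\]
For $L=1$, the numbers $I(\Gamma_{\rm DGFi})$ and $I^*$ are those of~\cite{HCZ}, and Theorems~\ref{th:1}--\ref{th:3} contain the theorems with the same numbers there.

\begin{theorem}
\label{th:1}
Under~\eqref{eq:KL}, each policy $\Gamma_\bu$ satisfies $\PP_\cD(\delta\ne\cD)=O(c)$ and $\E_\cD\tau\sim b/I_\cD(u_\cD)$ for every $\cD$. Hence
\[
R(\Gamma_\bu)\sim\frac{-c\log c}{I(\Gamma_\bu)}.
\]
In particular, this holds for DGFi.
\end{theorem}

\begin{IEEEproof}
The full proof is in Appendix~A. Lemma~\ref{lem:drift} computes the drift of the potential, Lemma~\ref{lem:time} turns it into an upper bound on $\E_\cD\tau$, and Lemma~\ref{lem:lower} supplies the lower bound.
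\end{IEEEproof}

\begin{theorem}
\label{th:2}
Under~\eqref{eq:KL}, the minimum risk over all strategies satisfies
\[
\inf_\Gamma R(\Gamma)\sim\frac{-c\log c}{I^*}.
\]
\end{theorem}

\begin{IEEEproof}
This follows from Theorem~\ref{th:1} and Lemma~\ref{lem:lower}; see Appendix~B.
\end{IEEEproof}

Since $\pi_\cD>0$ and $I_\cD(u_\cD)\le I_\cD^*$ for every $\cD$, the two theorems give
\begin{equation}
\label{eq:crit}
\text{DGFi is asymptotically optimal}\iff\text{every $I_\cD$ has an integer maximizer on $U$.}
\end{equation}

\begin{theorem}
\label{th:3}
Let $L=1$ and assume~\eqref{eq:KL}. DGFi is asymptotically optimal if and only if every cell $m$ satisfies at least one of
\[
\text{(a) }D(g_m\|f_m)\ge\bar F_m,\qquad
\text{(b) }K\le\tilde K_m,\qquad
\text{(c) }K\ge\tilde K_m+1.
\]
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:Im}, the slope of $I_m$ is $D(g_m\|f_m)>0$ to the left of $K-\tilde K_m$ and $D(g_m\|f_m)-\bar F_m$ to the right. Under (a), $I_m$ is nondecreasing, and under (b) or (c) it is affine on $[0,1]$. In each case an endpoint is a maximizer. If all three conditions fail, then $K-\tilde K_m$ lies in $(0,1)$ and is the only maximizer. Now apply~\eqref{eq:crit}.
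\end{IEEEproof}

\begin{corollary}
\label{cor}
Let $L=1$, and fix $M$ and distributions satisfying~\eqref{eq:KL}. DGFi is asymptotically optimal for $K=1$, and it fails to be so for at most three values of $K$.
\end{corollary}

\begin{IEEEproof}
Failure requires $\tilde K_m<K<\tilde K_m+1$ for some $m$. Since $\tilde K_m\ge1$, this excludes $K=1$. Let $j'$ minimize $D(f_j\|g_j)$, and put $V=\sum_jD(f_{j'}\|g_{j'})/D(f_j\|g_j)$. For $m\ne j'$ we have $V-1\le\tilde K_m<V$, so $K$ lies in $(V-1,V+1)$, which contains at most two integers. The cell $m=j'$ contributes at most one more value.
\end{IEEEproof}

\section{Extension to Detecting Multiple Targets}

Theorems~\ref{th:1} and~\ref{th:2} already allow $L>1$. It remains to put~\eqref{eq:crit} in the form used in~\cite{HCZ}, where $u$ ranges over all of $[0,K]$.

\begin{theorem}
\label{th:4}
Let $1\le K,L<M$ and assume~\eqref{eq:KL}. DGFi is asymptotically optimal if and only if every $I_\cD$ attains its maximum over $[0,K]$ at an integer. This is always the case when $K=1$.
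\end{theorem}

\begin{IEEEproof}
The function $h_J(\kappa;w)$ is nondecreasing in $\kappa$ and constant for $\kappa\ge|J|$. Moving $u\in[0,K]$ to the nearest point of $U$ therefore cannot decrease $I_\cD(u)$, and it sends integers to integers. So neither the real nor the integer maximum changes when $U$ is replaced by $[0,K]$, and~\eqref{eq:crit} gives the first claim. Also, $h_J(\kappa;w)$ is linear for $0\le\kappa\le1$, so $I_\cD$ is affine when $K=1$.
\end{IEEEproof}

The case $K=1$ is~\cite[Theorem 4]{HCZ}, and the ``if'' part is~\cite[Conjecture 1]{HCZ}.

\section{Comparison with Earlier Proofs}

\subsection{Comparison in Structure}

The proofs of the two risk formulas in~\cite{HCZ} use nineteen lemmas. The search is cut into three stages by last passage times, and the spread of the sum LLRs is controlled by large deviation bounds. A separate argument handles the unbalanced case, in which one slow cell is the bottleneck. The proof in~\cite{TF} first shows that the estimated set of anomalies settles quickly. It then passes to an auxiliary rule that knows the true set and shows that the relevant LLRs stay close together.

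None of these steps occurs here. We bound the expected number of times the ranking is wrong, rather than the last such time, and we never estimate the spread of the LLRs. The balanced and unbalanced cases are the two terms of the minimum defining $h_J$, and Lemma~\ref{lem:alloc} treats them together. We do not address an unknown number of anomalies, which~\cite{TF} does.

When the condition of Theorem~\ref{th:3} fails, the upper bound for DGFi and the universal lower bound derived in the appendices of~\cite{HCZ} do not meet. The full statements then also require a lower bound for DGFi itself and a policy that attains $I^*$. Both are proved below.

\subsection{Comparison in Assumptions}

The proof in~\cite{HCZ} assumes that the LLRs have moment generating functions in a neighborhood of zero, and~\cite{TF} assumes finite moments of sufficiently high order. The only exponential moments used here are the integrals $\int g_i^\theta f_i^{1-\theta}$ with $0\le\theta\le1$, which never exceed $1$. This is why~\eqref{eq:KL} suffices.

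\section{Conclusion}

For independent observations with positive and finite KL divergences, the asymptotic risk of DGFi follows from the drift of one potential and from Wald's identity. The same two tools give the minimum risk, and hence the exact condition for asymptotic optimality, for any known number of targets.

\section*{Appendix A: Proof of Theorem~\ref{th:1}}

We begin with two elementary inequalities. The first serves the lower bounds. The second, which is the usual exchange argument for the fractional knapsack problem, serves the upper bound.

\begin{lemma}
\label{lem:alloc}
Let $w_j>0$ and $q_j\in[0,1]$ for $j\in J$. Put $\kappa=\sum_jq_j$ and $h=h_J(\kappa;w)$.
\begin{enumerate}
\item[(i)] We have $\min_jq_jw_j\le h$.
\item[(ii)] Let $x_j>0$ for $j\in J$. Suppose that, for some $t\ge0$, $q_j=1$ whenever $x_j>t$ and $q_j=0$ whenever $x_j<t$. Then $\sum_jq_jx_j\ge h\sum_jx_j/w_j$.
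\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) The number $r=\min_jq_jw_j$ satisfies $r/w_j\le q_j\le1$ for all $j$. Hence $r\le\min_jw_j$ and $r\sum_j1/w_j\le\kappa$.

(ii) The numbers $p_j=h/w_j$ lie in $[0,1]$ and sum to at most $\kappa$. Each product $(q_j-p_j)(x_j-t)$ is nonnegative, so $\sum_j(q_j-p_j)x_j\ge t\sum_j(q_j-p_j)\ge0$.
\end{IEEEproof}

Fix the true set $\cD$, and write $\PP=\PP_\cD$, $\E=\E_\cD$, and $u=u_\cD$. Under any strategy, the likelihood of the data up to time $n$ is $\exp\sum_{i\in\cD}S_i(n)$ times a factor that does not depend on the hypothesis. Suppose that $\tau$ is almost surely finite under every hypothesis. Summing over the values of $\tau$ gives, for every $\cD'$ and every event $\mathcal E$ determined at the stopping time,
\begin{equation}
\label{eq:change}
\PP_{\cD'}(\mathcal E)=\E\big[e^{-\Lambda}\one_{\mathcal E}\big],\qquad
\Lambda=\sum_{i\in\cD}S_i(\tau)-\sum_{i\in\cD'}S_i(\tau).
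\end{equation}

\subsection*{A. The Upper Bound}

Let $Y_i$ be the LLR of one observation of cell $i$ if $i\in\cD$, and its negative if $i\notin\cD$. Then $Y_i$ is integrable, $\E Y_i=d_i>0$, and $\E e^{-Y_i}=1$. In particular, $Y_i$ is not constant. For $\theta\in(0,1)$ put
\[
w_i=1-\E e^{-\theta Y_i},\qquad\bar w=\max_iw_i,\qquad
\rho=(1-\bar w)\big[h_\cD(u;w)+h_{\cD^c}(K-u;w)\big].
\]
Strict concavity of $z\mapsto z^\theta$ gives $0<w_i<1$, so $\rho>0$. Since $1-e^{-y}\le(1-e^{-\theta y})/\theta\le y$, dominated convergence gives $w_i/\theta\to d_i$ as $\theta\to0$. As $h_J$ is continuous and homogeneous of degree one in $w$,
\begin{equation}
\label{eq:rho}
\lim_{\theta\to0}\rho/\theta=I_\cD(u).
\end{equation}

Let the selection rule~\eqref{eq:select} run forever, and let $\cF_n$ be generated by the selections and observations up to time $n$. Put $x_i(n)=e^{-\theta S_i(n)}$ for $i\in\cD$ and $x_j(n)=e^{\theta S_j(n)}$ for $j\notin\cD$. The potential is
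\[
Z_n=A_nB_n,\qquad A_n=\sum_{i\in\cD}\frac{x_i(n)}{w_i},\qquad B_n=\sum_{j\notin\cD}\frac{x_j(n)}{w_j}.
\]
Its initial value $Z_0>1$ is a constant that does not depend on $c$.

\begin{lemma}
\label{lem:drift}
The expected decrease $\Delta_n=Z_n-\E[Z_{n+1}\mid\cF_n]$ satisfies
\[
\Delta_n\ge\rho Z_n\quad\text{if }\cD(n)=\cD,\qquad\qquad
\Delta_n\ge1\quad\text{if }\cD(n)\ne\cD.
\]
\end{lemma}

\begin{IEEEproof}
Write $\phi=\phi(n+1)$ and drop the time index from $x_i$, $A$, and $B$. Put
\[
\alpha=\sum_{i\in\phi\cap\cD}x_i\le\bar wA,\qquad
\beta=\sum_{j\in\phi\setminus\cD}x_j\le\bar wB.
\]
A probe of cell $i$ multiplies $x_i$ by an independent factor of mean $1-w_i$. Given $\cF_n$ and $\phi$, the variables $A_{n+1}$ and $B_{n+1}$ are thus independent, with means $A-\alpha$ and $B-\beta$. Hence
\begin{equation}
\label{eq:Delta}
\Delta_n=\E[\alpha B+\beta A-\alpha\beta\mid\cF_n].
\end{equation}

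Suppose that $\cD(n)=\cD$, and let $q_i=\PP(i\in\phi\mid\cF_n)$. List the targets by ranks $L,L-1,\dots,1$. Along this list the $x_i$ are nonincreasing. By~\eqref{eq:select}, the $q_i$ consist of ones, then at most one fraction, then zeros, and they sum to $u$. The same holds for the empty cells listed by ranks $L+1,\dots,M$, with sum $K-u$. Lemma~\ref{lem:alloc}(ii) gives
\[
\E[\alpha\mid\cF_n]\ge h_\cD(u;w)A,\qquad
\E[\beta\mid\cF_n]\ge h_{\cD^c}(K-u;w)B.
\]
Since $\alpha\beta\le\bar w\alpha B$, the integrand in~\eqref{eq:Delta} is at least $(1-\bar w)(\alpha B+\beta A)$. Thus $\Delta_n\ge\rho AB$.

Suppose that $\cD(n)\ne\cD$. Then some empty cell has rank at most $L$, and some target has rank at least $L+1$. The set $\phi$ always contains a cell of rank $L$ or $L+1$. Pair this cell with that empty cell if it is a target, and with that target if it is empty. We obtain $i\in\cD$ and $j\notin\cD$, at least one of them probed, with $S_j(n)\ge S_i(n)$. Since $\alpha\beta\le\min\{\alpha B,\beta A\}$, $A\ge x_i$, and $B\ge x_j$, the integrand in~\eqref{eq:Delta} is at least
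\[
\max\{\alpha B,\beta A\}\ge x_ix_j=e^{\theta(S_j(n)-S_i(n))}\ge1.
\]
Thus $\Delta_n\ge1$.
\end{IEEEproof}

\begin{lemma}
\label{lem:time}
For all $\theta,c\in(0,1)$,
\[
\sum_{n\ge0}\PP(\cD(n)\ne\cD)\le Z_0,\qquad
\E\tau\le Z_0+\frac{1+\log Z_0+\theta b}{\rho}.
\]
\end{lemma}

\begin{IEEEproof}
Lemma~\ref{lem:drift} gives $\PP(\cD(n)\ne\cD)\le\E Z_n-\E Z_{n+1}$. Summing over $n$ proves the first bound. For the second, consider the nonnegative, increasing, concave function
\[
\Phi(z)=z+\frac1\rho\int_0^z\frac{ds}{\max\{s,c^\theta\}},\qquad z\ge0.
\]
We claim that $\Phi'(Z_n)\Delta_n\ge1$ whenever $n<\tau$. If $\cD(n)\ne\cD$, both factors are at least $1$. If $\cD(n)=\cD$, the cells of ranks $L$ and $L+1$ are a target and an empty cell whose sum LLRs differ by less than $b$. Then $Z_n>e^{-\theta b}=c^\theta$, so $\Phi'(Z_n)\ge1/(\rho Z_n)$, while $\Delta_n\ge\rho Z_n$. This proves the claim.

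A concave function lies below its tangents, and $\Delta_n\ge0$ at all times. Hence
\[
\E[\Phi(Z_{n+1})\mid\cF_n]\le\Phi(Z_n)-\Phi'(Z_n)\Delta_n\le\Phi(Z_n)-\one\{n<\tau\}.
\]
Taking expectations and summing over $n\ge0$ gives $\E\tau\le\Phi(Z_0)$, which is the stated bound.
\end{IEEEproof}

Lemma~\ref{lem:time} gives $\limsup_{c\to0}\E\tau/b\le\theta/\rho$. The policy does not involve $\theta$, so we may let $\theta\to0$ and use~\eqref{eq:rho}:
\begin{equation}
\label{eq:upper}
\E\tau\le(1+o(1))\,b/I_\cD(u).
\end{equation}
As $\cD$ was arbitrary, $\tau$ is almost surely finite under every hypothesis. For $\cD'\ne\cD$, the rule~\eqref{eq:stop} forces $\Lambda\ge b$ on $\{\delta=\cD\}$, so~\eqref{eq:change} gives $\PP_{\cD'}(\delta=\cD)\le c$. The error probability under each hypothesis is therefore at most $\big(\binom ML-1\big)c$. In particular, $R(\Gamma_\bu)=O(cb)$.

\subsection*{B. The Lower Bound}

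\begin{lemma}
\label{lem:lower}
Let $\Gamma_c$ be any family of strategies with $R(\Gamma_c)=O(cb)$, and let $N_i$ be the number of probes of cell $i$ up to time $\tau$. For small $c$, the ratio $v=\sum_{i\in\cD}\E N_i/\E\tau$ is well defined and lies in $U$, and
\[
I_\cD(v)\,\E\tau\ge(1-o(1))\,b.
\]
\end{lemma}

\begin{IEEEproof}
All priors are positive. So under every hypothesis $\tau$ has finite mean and the error probability is at most $\eta=Ccb$, for some constant $C>0$. Take $c$ small enough that $\eta<1$. Fix $i\in\cD$ and $j\notin\cD$, and let $\cD'$ be $\cD$ with $i$ replaced by $j$. Then $\Lambda=S_i(\tau)-S_j(\tau)$.

The event $\{n\le\tau,\ i\in\phi(n)\}$ is independent of $y_i(n)$, and likewise for $j$. Since $Y_i$, $Y_j$, and $\tau$ are integrable, we may sum expectations over $n$ to get Wald's identity $\E\Lambda=d_i\E N_i+d_j\E N_j$. Also, by~\eqref{eq:change},
\[
\E\exp\Big(-\Lambda+\one\{\delta=\cD\}\log\frac1\eta\Big)
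=\frac{\PP_{\cD'}(\delta=\cD)}{\eta}+\PP_{\cD'}(\delta\ne\cD)\le2.
\]
Jensen's inequality now yields
\begin{equation}
\label{eq:pair}
d_i\E N_i+d_j\E N_j\ge(1-\eta)\log\frac1\eta-\log2=(1-o(1))\,b.
\end{equation}
In particular, $\E\tau>0$ for small $c$. The numbers $q_i=\E N_i/\E\tau$ lie in $[0,1]$. They sum to $v$ over $\cD$ and to $K-v$ over $\cD^c$, so $v\in U$. Choose $i$ to minimize $q_id_i$ over $\cD$ and $j$ to minimize $q_jd_j$ over $\cD^c$. By Lemma~\ref{lem:alloc}(i), the left side of~\eqref{eq:pair} is then at most $I_\cD(v)\,\E\tau$.
\end{IEEEproof}

Apply Lemma~\ref{lem:lower} to $\Gamma_\bu$. Since $I_\cD$ is bounded, $\E\tau\to\infty$. Given $\cF_n$, the mean of $|\phi(n+1)\cap\cD|$ always lies in $[0,K]$, and it equals $u$ when $\cD(n)=\cD$. The first bound of Lemma~\ref{lem:time}, with $\theta=1/2$, therefore gives
\[
|v-u|\,\E\tau=\Big|\sum_{n\ge0}\E\big[\one\{n<\tau\}\big(|\phi(n+1)\cap\cD|-u\big)\big]\Big|\le KZ_0.
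\]
Hence $v\to u$. By the continuity of $I_\cD$, Lemma~\ref{lem:lower} gives $\E\tau\ge(1-o(1))\,b/I_\cD(u)$. Together with~\eqref{eq:upper} and the error bound, this proves Theorem~\ref{th:1}.

\section*{Appendix B: Proof of Theorem~\ref{th:2}}

Let each $u_\cD$ maximize $I_\cD$ over $U$. Then $I(\Gamma_\bu)=I^*$, and Theorem~\ref{th:1} gives $\inf_\Gamma R(\Gamma)\le(1+o(1))\,cb/I^*$.

For the reverse inequality, choose $\Gamma_c$ with $R(\Gamma_c)\le\inf_\Gamma R(\Gamma)+c$. Then $R(\Gamma_c)=O(cb)$, so Lemma~\ref{lem:lower} gives $\E_\cD\tau\ge(1-o(1))\,b/I_\cD^*$ for every $\cD$. Consequently
\[
\inf_\Gamma R(\Gamma)\ge c\sum_\cD\pi_\cD\,\E_\cD\tau-c\ge(1-o(1))\,\frac{cb}{I^*},
\]
which proves Theorem~\ref{th:2}.

\begin{thebibliography}{9}

\bibitem{HCZ}
B.~Huang, K.~Cohen, and Q.~Zhao, ``Active anomaly detection in heterogeneous processes,'' arXiv:1704.00766, 2017.

\bibitem{Chernoff}
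H.~Chernoff, ``Sequential design of experiments,'' \emph{The Annals of Mathematical Statistics}, vol.~30, no.~3, pp.~755--770, 1959.

\bibitem{CZ}
K.~Cohen and Q.~Zhao, ``Active hypothesis testing for anomaly detection,'' \emph{IEEE Transactions on Information Theory}, vol.~61, no.~3, pp.~1432--1450, 2015.

\bibitem{TF}
A.~Tsopelakos and G.~Fellouris, ``Asymptotically optimal sequential anomaly identification with ordering sampling rules,'' arXiv:2309.14528, 2023. Also listed as ``Ordering sampling rules for sequential anomaly identification under sampling constraints.'' Our comparisons refer to the version with the first title.

\bibitem{KNM}
D.~Kartik, A.~Nayyar, and U.~Mitra, ``Fixed-horizon active hypothesis testing,'' arXiv:1911.06912, 2019.

\bibitem{Lengler}
J.~Lengler, ``Drift analysis,'' arXiv:1712.00964, 2017.

\bibitem{Wald}
A.~Wald, \emph{Sequential Analysis}. New York: Wiley, 1947.

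\bibitem{KCG}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{Journal of Machine Learning Research}, vol.~17, no.~1, pp.~1--42, 2016.

\end{thebibliography}
\end{document}
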